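# How much adjustability do convex–concave two-stage robust problems need?

Claude

*Autonomous unpublished manuscript*

**Abstract** Static solutions are optimal for convex–concave Adjustable Robust Optimization (ARO) problems with constraint-wise uncertainty. This paper determines what replaces that fact when the uncertainty is not constraint-wise. We consider two-stage problems with continuous semialgebraic data that are convex in the adjustable variables and concave in the uncertain parameters, with compact convex uncertainty and adjustable sets. The recourse need not be fixed. To each uncertainty set $\mathcal Z$ we attach an integer $\rho(\mathcal Z)$, its Pareto dimension. We prove that every feasible first-stage decision has an optimal decision rule that depends on the scenario only through $\rho(\mathcal Z)$ real semialgebraic functions. For every $\mathcal Z$, some problem needs this many. If the parameters form independent full-dimensional blocks, then $\rho(\mathcal Z)$ is a matroid rank, determined by which parameters occur in which constraints. We give two applications. Under attainment, Lipschitz and strict feasibility assumptions, the error of $K$-adaptability is $O(K^{-1/\rho(\mathcal Z)})$, and the exponent is sharp for every $\mathcal Z$ with $\rho(\mathcal Z)\ge1$. Furthermore, unless FPT = W[1], normalized linear problems from a recursively enumerable class of block patterns have a fully polynomial additive approximation scheme exactly when the rank is bounded on the class.

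**Keywords** Adjustable Robust Optimization, Constraint-wise Uncertainty, Decision Rules, Finite Adaptability, Hypergraphic Matroid

**Mathematics Subject Classification** 90C17, 90C47, 90C60, 14P10

## 1 Introduction

In static Robust Optimization (RO), one decision must be feasible for every scenario in an uncertainty set. In Adjustable Robust Optimization (ARO), introduced by Ben-Tal et al. [3], some variables are chosen after the scenario is known. A solution then contains a decision rule, which may be a function of all uncertain parameters.

Sometimes this freedom has no value. Ben-Tal et al. [3] show that a constant rule is optimal for linear problems with constraint-wise uncertainty, under convexity and compactness assumptions. Marandi and den Hertog [21] extend this to problems that are convex in the adjustable variables and concave in the parameters. They also show that if only some parameters are constraint-wise, an optimal rule may ignore those parameters. These results give no reduction for a large block of parameters that occurs in just two constraints. They also do not cover uncertainty sets without product structure.

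Work on other uncertainty sets has mainly compared optimal values. Bounds on the gap between RO and ARO are derived in [2,6,7]. Wei and Zhang [25] characterize the fixed recourse linear instances with polyhedral uncertainty that have no gap. When there is a gap, one would like to know how much dependence on the scenario is needed to close it.

Finite adaptability [4] measures this dependence by the number $K$ of recourse decisions that are prepared in advance. For objective uncertainty, a number linear in the dimension suffices under linearity or concavity assumptions [15,18]. For constraint uncertainty and continuous recourse, no finite number suffices in general [17]. Rezaei et al. [24] prove, under convexity, Lipschitz and strict feasibility assumptions, that the error is $O(K^{-1/d})$, where $d$ is the number of uncertain parameters. On the computational side, linear ARO is coNP-hard even with fixed recourse; see Poss et al. [22].

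We show that one integer describes how much adjustability is needed. Apply one linear function to the data of the objective and one to the data of each constraint. This maps the uncertainty set $\mathcal Z$ onto a convex set. The *Pareto dimension* $\rho(\mathcal Z)$ is the largest dimension that the Pareto frontier of such a set can have. The paper makes three contributions:

1. We consider convex–concave problems with continuous semialgebraic data and compact convex sets. We prove that there is an optimal decision rule whose range has dimension at most $\rho(\mathcal Z)$, and which uses only $\rho(\mathcal Z)$ real numbers computed from the scenario. The bound is attained for every $\mathcal Z$ (Theorem 1). Constraint-wise uncertainty is the case $\rho(\mathcal Z)=0$.
2. For independent full-dimensional blocks of parameters, we give a formula for $\rho(\mathcal Z)$ that can be evaluated in polynomial time. It depends on the sizes of the blocks and the constraints in which they occur, and not on the shapes of their uncertainty sets (Theorem 2).
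3. Under additional attainment, Lipschitz and strict feasibility assumptions, we show that $1/\rho(\mathcal Z)$ is the exact worst-case exponent of finite adaptability (Theorem 3). For normalized linear problems with independent blocks, we give an additive approximation scheme. Assuming FPT $\ne$ W[1], it covers every recursively enumerable class of block patterns that has a fully polynomial scheme (Theorem 4).

For example, suppose that $k$ constraints share arbitrarily many parameters and that all other uncertainty is constraint-wise. Then $k-1$ numbers suffice. With fixed recourse this is plausible, since a scenario matters only through its right-hand sides. With non-fixed recourse, whether one scenario is worse than another depends on the decision. Theorem 1 shows that this complication never increases the worst-case dimension.

The results concern two stages and worst-case objective values. Theorem 1 is an existence result, and the functions it provides may be nonlinear and discontinuous.

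Several tools come from other areas. Lemma 2 applies the fixed point argument for variational inequalities [16] to a scalarized vector variational inequality, as studied in [19]. Bounding the dimension of a graph and then perturbing linearly is a technique from semialgebraic optimization [12]. Aggregating constraints by weights, as in Section 3.2, goes back to Blackwell [8] and is related to the dual formulation of ARO in [5]. The form of the dichotomy follows Grohe [14].

Section 2 proves the dimension theorem and the formula. Section 3 applies them to finite adaptability, computational complexity, and some common models. The appendices contain the hardness proof, an illustration, and counterexamples.

## 2 Main results

Section 2.1 gives the definitions and assumptions. Section 2.2 treats general convex uncertainty sets, and Section 2.3 treats independent blocks of parameters.

### 2.1 Preliminaries

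Let $I=\{0,\dots,m\}$. We study the uncertain problem

$$\inf_{x\in\mathcal X}\ \inf_{y\in\mathcal Y(x)}\ \{g_0(\zeta_0,x,y):\ g_i(\zeta_i,x,y)\le0,\ i=1,\dots,m\},\tag{1}$$

where $x$ is non-adjustable and $y\in\mathbb R^n$ is adjustable. We call $g_0,\dots,g_m$ the *rows*. Row $i$ has data $\zeta_i\in\mathbb R^{l_i}$, with $l_i\geq 0$. The scenario $\zeta=(\zeta_0,\dots,\zeta_m)$ lies in $\mathcal Z\subset\mathbb R^l$, where $l=\sum_il_i$.

This notation imposes no independence: a parameter that occurs in several rows is copied into the data of each. We write $\mathcal Z_i$ for the projection of $\mathcal Z$ onto $\mathbb R^{l_i}$.

**Definition 1 (Adjustable Robust Counterpart)** With $\inf\emptyset=+\infty$, let

$$Q(x)=\sup_{\zeta\in\mathcal Z}\ \inf_{y\in\mathcal Y(x)}\{g_0(\zeta_0,x,y):\ g_i(\zeta_i,x,y)\le0,\ i=1,\dots,m\},$$

and $Opt(ARC)=\inf_{x\in\mathcal X}Q(x)$. We call $x$ *feasible* if $Q(x)<\infty$. A rule $y:\mathcal Z\to\mathcal Y(x)$ is *optimal for* a feasible $x$ if, in every scenario, it satisfies the constraints and has objective value at most $Q(x)$. Allowing only constant rules gives the static value $Opt(RC)$. □

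**Assumptions.** The set $\mathcal X$ is arbitrary. For each $x\in\mathcal X$ and $i\in I$, the function $g_i(\cdot,x,\cdot)$ is continuous on $\mathcal Z_i\times\mathcal Y(x)$. We use the following conditions, each required for all $x$ and $i$.

(i) **Convex uncertainty set**: $\mathcal Z$ is nonempty, compact and convex.

(ii) **Convex adjustable set**: $\mathcal Y(x)$ is nonempty, compact and convex.

(iii) **Concavity in $\zeta$**: $g_i$ is concave in $\zeta_i$.

(iv) **Convexity in $y$**: $g_i$ is convex in $y$.

(v) **Semialgebraic data**: $\mathcal Z$, $\mathcal Y(x)$ and $g_i(\cdot,x,\cdot)$ are semialgebraic.

A set is semialgebraic if it is a finite Boolean combination of sets given by polynomial inequalities. A map is semialgebraic if its graph is. Thus (v) covers linear, quadratic, conic quadratic and semidefinite models.

The theorem of Marandi and den Hertog [21, Theorem 2] states that, under (i)–(iv),

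$$\mathcal Z=\mathcal Z_0\times\dots\times\mathcal Z_m\quad\Longrightarrow\quad Opt(RC)=Opt(ARC).\tag{2}$$

For $c,\zeta\in\mathbb R^l$ and $\lambda\in\mathbb R^I$, we write

$$c\star\zeta=(c_i^T\zeta_i)_{i\in I}\in\mathbb R^I,\qquad\lambda\circ c=(\lambda_ic_i)_{i\in I}\in\mathbb R^l,$$

so that $(\lambda\circ c)^T\zeta=\lambda^T(c\star\zeta)$. Vector inequalities are componentwise. The *Pareto frontier* $\operatorname{Par}(U)$ of $U\subset\mathbb R^I$ consists of the points $u\in U$ such that $u'\in U$ and $u'\ge u$ imply $u'=u$.

**Definition 2 (Pareto Dimension)** The Pareto dimension of a semialgebraic uncertainty set $\mathcal Z$ is

$$\rho(\mathcal Z)=\max_{c\in\mathbb R^l}\ \dim\operatorname{Par}(c\star\mathcal Z).\qquad\square$$

Deleting one coordinate is injective on a Pareto frontier. Hence $\rho(\mathcal Z)\le\min\{m,\dim\mathcal Z\}$.

We use the following standard facts about semialgebraic sets and maps [11].

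- **(S1)** First-order formulas in semialgebraic sets define semialgebraic sets. In a semialgebraic family of sets, the parameters for which the set has a given dimension form a semialgebraic set.
- **(S2)** A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(S3)** The dimension of a finite union is the largest dimension of its members. For a map $f$ on $S$, we have $\dim f(S)\le\dim S$. If all nonempty fibers of $f$ have dimension at most $k$, then $\dim S\le\dim f(S)+k$. If they all have dimension at least $k$, then $\dim S\ge\dim f(S)+k$.
- **(S4)** If $S\neq\emptyset$, then $\dim(\operatorname{cl}S\setminus S)<\dim S$.
- **(S5)** A set $S$ is a finite disjoint union of $C^1$ submanifolds, each semialgebraically homeomorphic to an open cube. They can be chosen so that a given map on $S$ is $C^1$ on each of them.

### 2.2 General convex uncertainty sets

The following theorem is the main result of the paper.

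**Theorem 1** *Let $\mathcal Z$ be nonempty, compact, convex and semialgebraic, and let $\rho=\rho(\mathcal Z)$.*

*(a) Suppose that problem (1) satisfies Assumptions (i)–(v), and let $x$ be feasible. Then some optimal rule for $x$ takes its values in a compact semialgebraic set $M\subset\mathcal Y(x)$ with $\dim M\le\rho$, and has the form*

$$y(\zeta)=\varphi(s(\zeta)),\qquad s:\mathcal Z\to\mathbb R^{\rho},\quad\varphi:s(\mathcal Z)\to M,$$

*with $s$ and $\varphi$ semialgebraic.*

*(b) There is a feasible problem on $\mathcal Z$ that satisfies (i)–(v), with affine rows and fixed recourse, for which the range of every optimal rule contains a semialgebraic set of dimension $\rho$. Hence $\rho$ cannot be replaced by a smaller number in (a).*

The proof uses the set

$$\Gamma=\{(c,\zeta)\in\mathbb R^l\times\mathcal Z:\ \zeta\text{ maximizes }(\lambda\circ c)^T\eta\text{ over }\eta\in\mathcal Z\text{ for some }\lambda>0\}.$$

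If $(c,\zeta)\in\Gamma$, then $c\star\zeta\in\operatorname{Par}(c\star\mathcal Z)$. Many scenarios may give the same Pareto point. The first lemma shows that this happens for correspondingly few $c$.

**Lemma 1** *For $\mathcal Z$ as in Theorem 1, $\dim\Gamma\le l+\rho$.*

*Proof* For $0\le k\le l$, let $\Gamma_k$ consist of the pairs $(c,\zeta)\in\Gamma$ for which the convex set

$$F(c,\zeta)=\{\eta\in\mathcal Z:\ c\star\eta=c\star\zeta\}$$

has dimension $k$. Suppose that $\Gamma_k\neq\emptyset$, and let $W_k$ be its projection onto the $c$-coordinates. These sets are semialgebraic. We claim that

$$\dim W_k\le l-k.\tag{3}$$

By (S2), there are semialgebraic maps $\lambda,\eta^0,\dots,\eta^k$ on $W_k$ with the following properties. We have $\lambda(c)>0$. The points $\eta^j(c)\in\mathcal Z$ are affinely independent, have the same image $c\star\eta^j(c)$, and all maximize $(\lambda(c)\circ c)^T\eta$ over $\mathcal Z$. By (S5), these maps are $C^1$ on a submanifold $N\subset W_k$ with $\dim N=\dim W_k$.

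Take a $C^1$ curve $c(t)$ in $N$. Write $\lambda(t)$ and $\eta^j(t)$ for the values along the curve, and put

$$a(t)=\lambda(t)\circ c(t),\qquad h(t)=\max_{\eta\in\mathcal Z}a(t)^T\eta.$$

For every $j$, the optimality of $\eta^j(0)$ and $\eta^j(t)$ gives

$$(a(t)-a(0))^T\eta^j(0)\ \le\ h(t)-h(0)\ \le\ (a(t)-a(0))^T\eta^j(t).$$

So the right derivative of $h$ at $0$ equals $a'(0)^T\eta^j(0)$ for every $j$. At $t=0$ we therefore have

$$0=(a')^T(\eta^j-\eta^0)=(\lambda')^T\big(c\star(\eta^j-\eta^0)\big)+(c')^T\big(\lambda\circ(\eta^j-\eta^0)\big).$$

The first term on the right is zero. Thus every tangent vector $c'$ of $N$ at $c$ is orthogonal to the $k$ vectors $\lambda\circ(\eta^j-\eta^0)$, $j=1,\dots,k$. They are linearly independent because $\lambda>0$. This proves (3).

Now fix $c\in W_k$. The map $\zeta\mapsto c\star\zeta$ sends $\{\zeta:(c,\zeta)\in\Gamma_k\}$ into $\operatorname{Par}(c\star\mathcal Z)$, with fibers of dimension $k$. So this set has dimension at most $\rho+k$. By (3) and (S3),

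$$\dim\Gamma_k\le(l-k)+(\rho+k)=l+\rho.$$

Taking the union over $k$ completes the proof. □

The second lemma shows that every scenario is almost dominated by a Pareto optimal one, even if the linear functions used in the comparison depend on the dominating scenario.

**Lemma 2** *Let $\mathcal Z$ satisfy (i), and let $\gamma:\mathcal Z\to\mathbb R^l$ be continuous. For every $\zeta\in\mathcal Z$ and $\varepsilon>0$, there is $\eta\in\mathcal Z$ such that*

$$(\gamma(\eta),\eta)\in\Gamma\qquad\text{and}\qquad\gamma_i(\eta)^T(\zeta_i-\eta_i)\le\varepsilon,\quad i\in I.$$

*Proof* Take $\tau>m/\varepsilon$, and put $d_i(\eta)=\gamma_i(\eta)^T(\zeta_i-\eta_i)$ and $\lambda_i(\eta)=e^{\tau d_i(\eta)}$. Consider the map that sends $\eta$ to the Euclidean projection of $\eta+\lambda(\eta)\circ\gamma(\eta)$ onto $\mathcal Z$. By Brouwer's theorem it has a fixed point $\eta$, which satisfies

$$(\lambda(\eta)\circ\gamma(\eta))^T(z-\eta)\le0\qquad\forall z\in\mathcal Z.$$

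Hence $(\gamma(\eta),\eta)\in\Gamma$. Taking $z=\zeta$ gives $\sum_id_ie^{\tau d_i}\le0$. Every real $d$ satisfies $de^{\tau d}\ge d$ and $de^{\tau d}\ge-1/\tau$. Therefore $d_i\le d_ie^{\tau d_i}\le m/\tau<\varepsilon$. □

*Proof of Theorem 1* (a) Write $\mathcal Y=\mathcal Y(x)$, and put

$$G_0(\zeta_0,y)=g_0(\zeta_0,x,y)-Q(x),\qquad G_i(\zeta_i,y)=g_i(\zeta_i,x,y),\quad i\ge1.$$

Call $M\subset\mathcal Y$ an *$\varepsilon$-menu* if every $\zeta\in\mathcal Z$ has some $y\in M$ with $\max_iG_i(\zeta_i,y)\le\varepsilon$. By compactness and the feasibility of $x$, the set $\mathcal Y$ is a $0$-menu. We construct a $0$-menu of dimension at most $\rho$.

**Step 1: Regularization.** For $\delta>0$ and $\eta\in\mathcal Z$, define

$$y^\delta(\eta)=\operatorname*{argmin}_{y\in\mathcal Y}\Big\{\max_iG_i(\eta_i,y)+\delta\|y\|^2\Big\},$$

$$z_i^\delta(\eta)=\operatorname*{argmax}_{z\in\mathcal Z_i}\Big\{G_i(z,y^\delta(\eta))-\frac{\|z-\eta_i\|^2}{2\delta}\Big\},\qquad\gamma^\delta_i(\eta)=\frac{z_i^\delta(\eta)-\eta_i}{\delta}.$$

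The optimizers are unique by (i)–(iv), so they are continuous in $\eta$. They are semialgebraic in $(\delta,\eta)$ by (S1).

Abbreviate these values to $y$, $z_i$ and $\gamma_i$. Concavity and the optimality of $z_i$ along the segment from $z_i$ to any $\zeta_i\in\mathcal Z_i$ give

$$G_i(\zeta_i,y)\le G_i(z_i,y)+\gamma_i^T(\zeta_i-z_i)\le G_i(z_i,y)+\gamma_i^T(\zeta_i-\eta_i).$$

The second inequality holds because $\gamma_i^T(z_i-\eta_i)\ge0$.

Comparing $z_i$ with the candidate $\eta_i$ gives $\|z_i-\eta_i\|^2\le4\delta\max|G_i|$. Since $\mathcal Y$ is a $0$-menu, we also have $G_i(\eta_i,y)\le\delta\max_{y'\in\mathcal Y}\|y'\|^2$. By uniform continuity, there is a function $\omega$ with $\omega(\delta)\to0$ as $\delta\downarrow0$ such that

$$G_i(\zeta_i,y^\delta(\eta))\le\omega(\delta)+\gamma_i^\delta(\eta)^T(\zeta_i-\eta_i)\qquad\forall\zeta,\eta\in\mathcal Z,\ i\in I.\tag{4}$$

**Step 2: Approximate menus.** For $\delta>0$ and $w\in\mathbb R^l$, let

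$$E_{\delta,w}=\{\eta\in\mathcal Z:\ (\gamma^\delta(\eta)+w,\eta)\in\Gamma\},\qquad M_{\delta,w}=y^\delta(E_{\delta,w}).$$

Both are semialgebraic families. For fixed $\delta$, the map $(w,\eta)\mapsto(\gamma^\delta(\eta)+w,\eta)$ is a semialgebraic bijection from $\{(w,\eta):\eta\in E_{\delta,w}\}$ onto $\Gamma$. By Lemma 1 and (S3), the set of $w$ with $\dim E_{\delta,w}>\rho$ has dimension less than $l$. So there are arbitrarily small $w$ with $\dim M_{\delta,w}\le\rho$.

Given $\varepsilon>0$, choose $\delta$ with $\omega(\delta)\le\varepsilon/3$. Then choose such a $w$ with $\|w\|\operatorname{diam}\mathcal Z\le\varepsilon/3$. For any $\zeta\in\mathcal Z$, Lemma 2 applied to $\gamma^\delta+w$ gives $\eta\in E_{\delta,w}$ with

$$(\gamma^\delta_i(\eta)+w_i)^T(\zeta_i-\eta_i)\le\varepsilon/3,\qquad i\in I.$$

By (4), $G_i(\zeta_i,y^\delta(\eta))\le\varepsilon$ for all $i$. Hence $M_{\delta,w}$ is an $\varepsilon$-menu of dimension at most $\rho$.

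**Step 3: Passing to the limit.** By (S1), the statement "$M_{\delta,w}$ is an $\varepsilon$-menu of dimension at most $\rho$" is semialgebraic in $(\varepsilon,\delta,w)$. By Step 2 and (S2), it holds along a semialgebraic selection $(\delta(\varepsilon),w(\varepsilon))$. Put

$$S=\{(\varepsilon,y):\ 0<\varepsilon<1,\ y\in M_{\delta(\varepsilon),w(\varepsilon)}\},\qquad M=\{y:\ (0,y)\in\operatorname{cl}S\}.$$

The set $M\subset\mathcal Y$ is compact and semialgebraic. We have $\dim S\le\rho+1$ and $\{0\}\times M\subset\operatorname{cl}S\setminus S$. So (S4) gives $\dim M\le\rho$.

For a given $\zeta$, choose points $(\varepsilon,y_\varepsilon)\in S$ with $\max_iG_i(\zeta_i,y_\varepsilon)\le\varepsilon$. An accumulation point $y$ of $y_\varepsilon$ as $\varepsilon\downarrow0$ lies in $M$ and satisfies $\max_iG_i(\zeta_i,y)\le0$. Thus $M$ is a $0$-menu, and (S2) yields an optimal semialgebraic rule $y:\mathcal Z\to M$.

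**Step 4: Factorization.** If $\rho\ge1$, the cubes in a decomposition (S5) of $M$ can be placed disjointly in $\mathbb R^\rho$. This gives a semialgebraic injection $\iota:M\to\mathbb R^\rho$. Take $s(\zeta)=\iota(y(\zeta))$ and $\varphi=\iota^{-1}$.

If $\rho=0$, we need a constant rule. Fix $c$. For $\lambda>0$, the maximizers of $\lambda^Tu$ over $c\star\mathcal Z$ form a convex subset of a finite Pareto frontier. So the maximizer is unique, and therefore continuous in $\lambda$. It takes finitely many values, so it is constant. Letting $\lambda$ tend to each unit vector shows that this point maximizes every coordinate. Hence

$$\max_{\zeta\in\mathcal Z}c^T\zeta=\sum_{i\in I}\max_{\zeta_i\in\mathcal Z_i}c_i^T\zeta_i.$$

As $c$ is arbitrary, $\mathcal Z=\prod_i\mathcal Z_i$. Now (2) with $\mathcal X=\{x\}$, together with the compactness of $\mathcal Y$, gives an optimal constant rule.

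(b) Choose $c$ such that $U=c\star\mathcal Z$ has $\dim\operatorname{Par}(U)=\rho$. Consider the problem without non-adjustable variables given by

$$\mathcal Y=U,\qquad g_i(\zeta_i,y)=c_i^T\zeta_i-y_i,\quad i\in I.$$

The rule $y=c\star\zeta$ shows that its value is at most $0$. Every optimal rule therefore satisfies $y(\zeta)\ge c\star\zeta$ and $y(\zeta)\in U$. If $c\star\zeta\in\operatorname{Par}(U)$, this forces $y(\zeta)=c\star\zeta$. So the range contains $\operatorname{Par}(U)$. By (S3), such a rule has no semialgebraic factorization through a space of dimension less than $\rho$. □

Appendix C shows that part (a) can fail by an arbitrarily large amount without the convexity of $\mathcal Z$, the convexity of $\mathcal Y(x)$, or the concavity in $\zeta$.

*Remark 1* Assumption (v) "Semialgebraic data" is used only through (S1)–(S5). These hold in every o-minimal expansion of the real field [11]. Theorem 1 therefore remains true with "definable" in place of "semialgebraic", which allows exponentials and logarithms.

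### 2.3 Block-wise uncertainty

We next compute the Pareto dimension when the parameters come in independent blocks.

**Definition 3 (Block-wise Uncertainty)** A *pattern* $H$ is a finite family of pairs $(d_j,S_j)$, $j\in\mathcal B$, with integers $d_j\ge1$ and nonempty sets $S_j\subset I$. The uncertainty *has pattern $H$* if $\mathcal Z$ consists of the scenarios

$$\zeta_i=(\alpha_j)_{j:\,i\in S_j},\quad i\in I,$$

where the blocks $\alpha_j$ range independently over nonempty compact convex semialgebraic sets $\mathcal A_j\subset\mathbb R^{d_j}$. □

For $J\subset\mathcal B$, let $\kappa(J)$ be the number of connected components of the hypergraph with vertex set $I$ and edges $S_j$, $j\notin J$. Isolated vertices count as components. Define the *rank* of the pattern by

$$r(H)=\min_{J\subset\mathcal B}\Big\{\sum_{j\in J}d_j+m+1-\kappa(J)\Big\}.\tag{5}$$

The expression counts one number for each parameter in a block of $J$, and $|C|-1$ numbers for each remaining component $C$. It is submodular in $J$, so $r(H)$ and a minimizer can be found in polynomial time. The value $r(H)$ is the rank of the hypergraphic matroid [13,20] of the hypergraph with $d_j$ copies of each edge $S_j$.

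**Theorem 2** *If the uncertainty has pattern $H$, then $\rho(\mathcal Z)\le r(H)$. Equality holds if every $\mathcal A_j$ has nonempty interior.*

*Proof* Fix $c$ and $J$. Since the blocks are independent,

$$c\star\mathcal Z=U_J+\sum_CU_C.$$

Here $U_J$ is a linear image of $\prod_{j\in J}\mathcal A_j$, and $C$ ranges over the $\kappa(J)$ components. The set $U_C$ is the contribution of the blocks $j\notin J$ with $S_j\subset C$.

The set $U_C$ lies in the coordinate subspace $\mathbb R^C$, so $\dim\operatorname{Par}(U_C)\le|C|-1$. If a sum of points is Pareto optimal in a Minkowski sum, then each summand is Pareto optimal in its own set. Hence

$$\dim\operatorname{Par}(c\star\mathcal Z)\le\sum_{j\in J}d_j+\sum_C(|C|-1).$$

This proves the inequality.

For equality we use the defect form of Rado's theorem [23, Section 11.2]. Let $(E_a)_{a\in D}$ be a finite family of subsets of a matroid with rank function $\operatorname{rk}$. The theorem states that the largest independent partial transversal has size

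$$\min_{D'\subset D}\Big\{|D\setminus D'|+\operatorname{rk}\Big(\bigcup_{a\in D'}E_a\Big)\Big\}.$$

Take the graphic matroid of the complete graph on $I$, and let $D$ be the set of scalar parameters. For a coordinate $a$ of $\alpha_j$, let $E_a$ be the set of pairs in $S_j$. A minimizing $D'$ can be taken to be a union of whole blocks, so the minimum equals (5). We obtain the following property.

**(F)** *There is a forest on $I$ with $r(H)$ edges, and there are distinct scalar parameters $\xi_e$ indexed by its edges, such that $\xi_e$ occurs in the data of both ends of $e$.*

Orient the forest, and let $B$ be its vertex–edge incidence matrix, with $+1$ at heads and $-1$ at tails. By (F), there is $c$ with $c\star\zeta=B\xi$. The set $c\star\mathcal Z$ lies in the hyperplane $\sum_iu_i=0$, so it equals its Pareto frontier. The matrix $B$ has full column rank, and $\xi$ ranges over a set with nonempty interior. Therefore this frontier has dimension $r(H)$. □

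## 3 Applications

Section 3.1 determines the rate of finite adaptability. Section 3.2 classifies patterns by the complexity of their linear problems. Section 3.3 evaluates the Pareto dimension for some common models.

### 3.1 Finite adaptability

Let $Opt(K)$ be the optimal worst-case value when the rule may take at most $K$ values. If $\rho(\mathcal Z)=0$, then $Opt(1)=Opt(ARC)$ under (i)–(v). The next theorem covers the other cases.

**Theorem 3** *Let $\mathcal Z$ be as in Theorem 1, with $\rho=\rho(\mathcal Z)\ge1$. Suppose that (i)–(v) hold, together with the following conditions:*

- *$Opt(ARC)$ is attained at a feasible $x^*$;*
- *the functions $g_i(\zeta_i,x^*,\cdot)$ are Lipschitz on $\mathcal Y(x^*)$, uniformly in $\zeta_i$;*
- *every $\zeta\in\mathcal Z$ has some $y\in\mathcal Y(x^*)$ with $g_i(\zeta_i,x^*,y)<0$ for $i=1,\dots,m$.*

*Then*

$$Opt(K)-Opt(ARC)=O(K^{-1/\rho})\qquad\text{as }K\to\infty.$$

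*For every such $\mathcal Z$, some problem satisfying these conditions has $Opt(K)-Opt(ARC)=\Omega(K^{-1/\rho})$. The implied constants depend on the problem.*

*Proof* A bounded semialgebraic set of dimension $k$ has a $\delta$-net with $O(\delta^{-k})$ points as $\delta\downarrow0$ [26, Chapter 5]. Every cover of it by $\delta$-balls needs $\Omega(\delta^{-k})$ balls, since it contains a $k$-dimensional $C^1$ manifold.

*Upper bound.* By continuity and compactness, there are a finite set $D\subset\mathcal Y(x^*)$ and $\sigma>0$ such that every scenario has some $\hat y\in D$ with $g_i\le-\sigma$ for all $i\ge1$. Let $M$ be the set from Theorem 1(a), and let $M_\delta\subset M$ be a $\delta$-net with $O(\delta^{-\rho})$ points. Let $\ell$ be the Lipschitz constant. For small $\delta$, put $\theta=\ell\delta/\sigma<1$ and prepare the $O(\delta^{-\rho})$ decisions

$$(1-\theta)y'+\theta\hat y,\qquad y'\in M_\delta,\ \hat y\in D.$$

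Given $\zeta$, take $y'$ within distance $\delta$ of the value of the optimal rule, and take $\hat y$ as above. By convexity, each constraint has value at most $\ell\delta-\theta\sigma=0$. Since $g_0$ is bounded, the objective is at most $Q(x^*)+O(\delta)$. Choosing $\delta$ of order $K^{-1/\rho}$ gives the bound.

*Lower bound.* Take $c$ and $U$ from the proof of Theorem 1(b). For an integer $N\geq1$, let $P_N$ consist of the points that maximize $\lambda^Tu$ over $U$ for some $\lambda\in[1/N,N]^I$ with $\lambda_0=1$.

The theorem of Arrow, Barankin and Blackwell [1] states that the maximizers of strictly positive linear functions over a compact convex set are dense in its Pareto frontier. These maximizers form the semialgebraic set $\bigcup_NP_N$, which has dimension $\rho$ by (S4). Semialgebraic sets of smaller dimension have zero $\rho$-dimensional Hausdorff measure, so $\dim P_N=\rho$ for some $N$. Fix this $N$.

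Consider the problem with adjustable variables $(u,v)\in U\times[0,1]$ and rows

$$g_0=c_0^T\zeta_0-u_0+(mN+1)v,\qquad g_i=c_i^T\zeta_i-u_i-v,\quad i\ge1.$$

The decision $(c\star\zeta,1)$ is strictly feasible, and $(c\star\zeta,0)$ is feasible with objective value $0$.

Let $c\star\zeta\in P_N$, with weights $\lambda$. Let $(u,v)$ be feasible for $\zeta$ with objective value at most $\varepsilon$, and put $d=c\star\zeta-u$. Then

$$0\le\lambda^Td\le\varepsilon-(mN+1)v+mNv=\varepsilon-v.$$

Thus $0\le v\le\varepsilon$, which shows that $Opt(ARC)=0$. It also follows that $d_i\le\varepsilon$ for all $i$. Together with $\lambda^Td\ge0$, this gives $\|d\|_\infty\le mN^2\varepsilon$.

So $K$ decisions with worst-case value at most $\varepsilon$ yield a cover of $P_N$ by $K$ balls of radius $O(\varepsilon)$. Hence $K=\Omega(\varepsilon^{-\rho})$. □

For these problems, Theorem 3 replaces the number of parameters in the rate of [24] by the smallest possible number. The result in [24] is broader in other respects: it needs neither (iii) nor (v), and it covers other risk measures.

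### 3.2 Complexity of two-stage linear problems

A *normalized linear problem* with pattern $H$ is given by rational data of total encoding length $L$, as follows.

- The sets $\mathcal A_j\subset[0,1]^{d_j}$ are nonempty polytopes given by inequalities.
- The pairs $(x,y)$ with $x\in\mathcal X$ and $y\in\mathcal Y(x)$ form a polytope $P$ given by inequalities.
- Each row $g_i(\alpha,x,y)$ is affine in $\alpha$ for fixed $(x,y)$, and affine in $(x,y)$ for fixed $\alpha$. It involves $\alpha_j$ only if $i\in S_j$.
- The rows are scaled so that $|g_i|\le1$ for all $\alpha$ in the unit cube and all $(x,y)\in P$.

To *solve the problem to accuracy* $\varepsilon\in(0,1]$ means to report correctly that it is infeasible, or to return $x\in\mathcal X$ and $t\le Opt(ARC)$ such that every scenario has some $y\in\mathcal Y(x)$ with

$$g_0\le t+\varepsilon,\qquad g_i\le\varepsilon,\quad i=1,\dots,m.$$

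The error is additive and also applies to the uncertain constraints. The constraints in $P$ hold exactly.

**Theorem 4** *(a) A normalized linear problem with pattern $H$ can be solved to accuracy $\varepsilon$ through one static robust linear program with at most $(22/\varepsilon)^{r(H)}$ copies of $y$. The total time is $(L/\varepsilon)^{O(r(H)+1)}$.*

*(b) Assume FPT $\ne$ W[1], and let $\mathcal H$ be a recursively enumerable class of patterns. Normalized linear problems with patterns in $\mathcal H$ can be solved to accuracy $\varepsilon$ in time polynomial in $L$ and $1/\varepsilon$ if and only if $r$ is bounded on $\mathcal H$.*

*(c) Under the Exponential Time Hypothesis, no algorithm solves all normalized linear problems to accuracy $\varepsilon$ in time $f(r(H))(L/\varepsilon)^{o(r(H))}$, for any computable $f$.*

*Proof* We prove (a), which also gives the "if" part of (b). The lower bounds are proved in Appendix A.

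Let $J$ minimize (5), and put $q=\lceil6/\varepsilon\rceil$ and $d=\sum_{j\in J}d_j$. Divide $[0,1]^d$ into $q^d$ equal cubes. From each cube that meets $\prod_{j\in J}\mathcal A_j$, choose one point of the intersection by linear programming. Call the resulting set $\mathcal N$.

For a component $C$ with $|C|=k+1\ge2$, let $\Lambda_C$ be the set of probability vectors on $C$ whose entries are multiples of $1/(kq)$. Then

$$|\Lambda_C|=\binom{kq+k}{k}\le(e(q+1))^k.$$

Rounding down $k$ entries shows that every probability vector on $C$ is within $\ell_1$-distance $2/q$ of $\Lambda_C$. For $|C|=1$, put $\Lambda_C=\{1\}$. With $\Lambda=\prod_C\Lambda_C$, we have

$$|\mathcal N\times\Lambda|\le(e(q+1))^{r(H)}\le(22/\varepsilon)^{r(H)}.$$

Put $G_0=g_0-t$ and $G_i=g_i$ for $i\ge1$. Write $\beta$ for the blocks outside $J$. Introduce a copy $y^{a,\lambda}$ for each $(a,\lambda)\in\mathcal N\times\Lambda$, and solve

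$$\begin{aligned}\min\ \ &t\\ \text{s.t.}\ \ &-1\le t\le1,\qquad(x,y^{a,\lambda})\in P&&\forall a,\lambda,\\ &\sum_{i\in C}\lambda_iG_i\big((a,\beta),x,y^{a,\lambda}\big)\le0&&\forall a,\lambda,C,\quad\forall\beta\in\prod_{j\notin J}\mathcal A_j.\end{aligned}\tag{6}$$

Dualizing the constraints in $\beta$ gives a linear program that can be solved within the stated time.

We first show that (6) is a relaxation. Let $x$ be feasible and put $t=Q(x)$. Fix $a$ and $\lambda$. For every $\beta$, some $y\in\mathcal Y(x)$ satisfies all the aggregated constraints. Constraints of different components involve disjoint blocks of $\beta$, so their uncertainty is constraint-wise. By (2), applied with zero objective, a single $y^{a,\lambda}$ works for all $\beta$. Hence the value of (6) is at most $Opt(ARC)$. In particular, if (6) is infeasible, so is the problem.

Now take an optimal solution of (6) and a scenario $\alpha=(\alpha_J,\beta)$. Choose $a\in\mathcal N$ with $\|a-\alpha_J\|_\infty\le1/q$. An affine function bounded by $1$ on the unit cube has a gradient of $\ell_1$-norm at most $2$. So replacing $\alpha_J$ by $a$ changes each $G_i$ by at most $2/q$.

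Every probability vector $\mu$ on $I$ is a convex combination of probability vectors on the components. Round these to obtain $\lambda\in\Lambda$. Since $|G_i|\le2$, the constraints of (6) give

$$\sum_{i\in I}\mu_iG_i(\alpha,x,y^{a,\lambda})\le\frac2q+\frac4q\le\varepsilon.$$

By the minimax theorem,

$$\min_{y\in\mathcal Y(x)}\max_{i\in I}G_i(\alpha,x,y)=\max_\mu\min_{y\in\mathcal Y(x)}\sum_{i\in I}\mu_iG_i(\alpha,x,y)\le\varepsilon.\qquad\square$$

When $r(H)=0$, problem (6) is the static robust counterpart.

### 3.3 Some common uncertainty models

Under Assumptions (i)–(v), the following values and bounds can be used in Theorem 1. In the first four models, adding independent constraint-wise parameters does not affect the conclusion.

**Hybrid uncertainty.** If $d$ scalar parameters are shared and they occur in only $k$ rows, then $\rho\le\min\{d,k-1\}$. The bound $d$ also follows from [21, Corollary 1]. As an instance of the bound $k-1$, consider a mean–variance model whose uncertain means and covariances occur in the objective and in one risk constraint. One number suffices, regardless of the number of assets.

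**Uncertain equalities.** Suppose that there are $k$ equalities, each affine in $y$ and in its own full-dimensional block of parameters. Each equality is a pair of rows, so (5) gives $\rho=k$. Such constraints are excluded in [21].

**Global and local parameters.** Let $m\geq2$. Suppose that one scalar occurs in every row, and that an independent block occurs in two rows. If both are full-dimensional, then $\rho=2$, although $m$, $n$ and $\dim\mathcal Z$ may all be arbitrarily large.

**Factor models.** Let $\mathcal Z=\mathcal F+\prod_i\mathcal E_i$, where $\mathcal F$ describes common factors and $\mathcal E_i$ describes the errors of row $i$, all compact, convex and semialgebraic. The argument for Minkowski sums in Theorem 2 gives $\rho\le\dim\mathcal F$.

**Ellipsoids and budgets.** If all $l_i\ge1$ and $\mathcal Z$ is a full-dimensional ellipsoid, then $c\star\mathcal Z$ is a full-dimensional ellipsoid whenever all $c_i\ne0$. So $\rho=m$. The same holds for $l_i=1$ and $\mathcal Z=\{\zeta\in[0,1]^I:\sum_i\zeta_i\le b\}$ with $0<b<m+1$, because the budget facet is a Pareto frontier. Thus one budget inequality can raise the Pareto dimension of a box from $0$ to $m$.

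## 4 Conclusion

For two-stage convex–concave problems with continuous semialgebraic data and compact convex sets, the Pareto dimension of the uncertainty set is the exact worst-case dimension that an optimal decision rule needs. The optimality of static solutions under constraint-wise uncertainty is its zero case. For independent full-dimensional blocks, it can be computed from the pattern alone. Under the assumptions of Theorems 3 and 4, it also determines the rate of finite adaptability and the classes of patterns that admit a fully polynomial additive scheme.

Two questions remain open. Theorem 4 uses the block structure, and we do not know whether bounded Pareto dimension gives such a scheme for arbitrary polytopes. We also do not know which invariant plays this role for three or more stages.

## Appendices

Appendix A completes the proof of Theorem 4. Appendix B shows that the map $s$ in Theorem 1 cannot in general be linear. Appendix C examines the convexity and concavity assumptions.

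## A Lower bounds in Theorem 4

Deciding whether a graph on $N$ vertices has a clique of size $k$ is W[1]-complete [10]. Under the Exponential Time Hypothesis, it cannot be done in time $f(k)N^{o(k)}$ for any computable $f$ [9]. We reduce this problem, with $2\le k\le N$, to a problem with any given pattern $H$ of rank at least $k$.

**Construction.** Let all $\mathcal A_j$ be unit cubes. Take $k$ edges of the forest in (F), with parameters $\xi\in[0,1]^k$ and oriented incidence matrix $B$. The other parameters will have zero coefficients.

Number the vertices of the graph $1,\dots,N$, and put $a_s=s/N$. Let $\Pi$ be the polytope of all $p\in\mathbb R_+^{k\times N}$ such that

- $\sum_sp_{es}=1$ for every $e$;
- $p_{es}+p_{e's'}\le1$ whenever $e\ne e'$ and the vertices $s,s'$ are equal or non-adjacent.

It is nonempty, since it contains the matrix with all entries $1/N$. Define

$$\mu_e(p)=\sum_sp_{es}a_s,\qquad\nu(p)=\sum_{e,s}p_{es}a_s^2,\qquad\psi(z)=\sum_e\max_s\,(2a_sz_e-a_s^2).$$

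There are no non-adjustable variables. The adjustable set consists of the triples $(z,v,w)\in[0,1]^k\times[0,2]^k\times[0,2]^k$ with

$$\psi(z)-\sum_ew_e+N^{-2}\ \le\ \min_{p\in\Pi}\{\nu(p)-v^T\mu(p)\}.\tag{7}$$

This set contains the point with $z=v=0$ and all $w_e=2$. Epigraph variables for $\psi$ and linear programming duality for the minimum give it a linear description of polynomial size. The extra variables can be bounded by numbers of polynomial encoding length, and we include them in $y$.

Put $\delta=1/(11k^2N^2)$, and define the rows

$$g_i=\big(B(\xi-z)\big)_i+\delta\sum_{e:\ \operatorname{head}(e)=i}(w_e-\xi_ev_e),\qquad i\in I.$$

They respect the pattern by (F). At most $2k$ of them are not identically zero, and $|g_i|\le2k$.

**Case I: The graph has no clique of size $k$.** Given $\xi$, let $s_e$ attain the $e$-th maximum in $\psi(\xi)$. Set

$$z=\xi,\qquad v_e=2a_{s_e},\qquad w_e=\xi_ev_e.$$

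All rows are then zero, and (7) becomes

$$N^{-2}\le\sum_{e,s}p_{es}(a_s-a_{s_e})^2\qquad\forall p\in\Pi.$$

Since $s_1,\dots,s_k$ do not form a clique, there are $e\ne e'$ with $p_{es_e}+p_{e's_{e'}}\le1$ on $\Pi$. So the entries $p_{es}$ with $s\ne s_e$ have total mass at least $1$, and each has coefficient at least $N^{-2}$. Thus (7) holds, and $Opt(ARC)\le0$.

**Case II: The vertices $s_1,\dots,s_k$ form a clique.** Take the scenario $\xi_e=a_{s_e}$ and the point $p\in\Pi$ with $p_{es_e}=1$. Then $\mu(p)=\xi$ and $\nu(p)=\psi(\xi)$. By (7), every decision satisfies

$$N^{-2}\le\psi(\xi)-\psi(z)+\sum_e(w_e-\xi_ev_e).\tag{8}$$

Suppose that some decision has $g_i\le\delta^2$ for all $i\in I$. Summing all rows cancels the terms with $B$, and gives

$$\sum_e(w_e-\xi_ev_e)\le2k\delta.$$

Next, delete an edge $e$ from the forest, and sum the rows over the component that contains its head. The terms with $B$ add up to $\xi_e-z_e$. Each term $w_{e'}-\xi_{e'}v_{e'}$ is at least $-2$. Hence

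$$\xi_e-z_e\le2k\delta^2+2k\delta\le4k\delta.$$

Each summand of $\psi$ has slopes in $[0,2]$, so $\psi(\xi)-\psi(z)\le8k^2\delta$. Now (8) gives $N^{-2}\le10k^2\delta$, which contradicts the choice of $\delta$. So in this scenario every decision has a row larger than $\delta^2$.

**Conclusion.** Divide the rows by $2k$, and put

$$\varepsilon=\frac{\delta^2}{2k}=\frac1{242\,k^5N^4}.$$

An algorithm with accuracy $\varepsilon$ must return a value $t\le0$ in Case I, and cannot do so in Case II. It therefore decides whether a clique exists.

For (b), suppose that $r$ is unbounded on $\mathcal H$. Given $k$, enumerate $\mathcal H$ until a pattern of rank at least $k$ appears. The time this takes and the size of that pattern depend only on $k$. An algorithm polynomial in $L$ and $1/\varepsilon$ would then solve the clique problem in time $f(k)N^{O(1)}$ with $f$ computable, so FPT = W[1].

For (c), use $m=k$ and $k$ scalar blocks with $S_j=\{0,j\}$. This pattern has rank $k$, and both $L$ and $1/\varepsilon$ are $N^{O(1)}$. The algorithm excluded in (c) would solve the clique problem in time $f(k)N^{o(k)}$. □

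## B Illustrative example

**Example 1 (Illustrating Theorem 1)** Let $d\ge2$. The uncertain parameter is a polynomial $p$ of degree at most $d$, with coefficients in $[-3,3]$, such that

$$p(0)\le0\le p(1),\qquad p'\ge1\ \text{ on }[0,1].$$

These polynomials form a compact convex semialgebraic set with $2\theta-1$ in its interior. Let

$$\mathcal Y=\operatorname{conv}\{(1,\theta,\dots,\theta^{d+1}):\ \theta\in[0,1]\}.$$

Each $y\in\mathcal Y$ is the moment vector of a probability measure $\pi$ on $[0,1]$. Take a zero objective and the constraints

$$\int\theta\,p(\theta)\,d\pi\le0,\qquad\int(\theta-1)\,p(\theta)\,d\pi\le0.$$

Both are bilinear in $(p,y)$. One block occurs in two rows, so $\rho=1$.

Let $s=s(p)$ be the unique root of $p$ in $[0,1]$. Adding the constraints with weights $1-s$ and $s$ gives

$$0\ge\int(\theta-s)p(\theta)\,d\pi\ge\int(\theta-s)^2\,d\pi.$$

So the only feasible rule is $y(p)=(1,s,\dots,s^{d+1})$. It depends on one number, as Theorem 1 predicts.

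No linear map of $p$ with a nontrivial kernel determines this rule. Indeed, let $h\neq0$ be in the kernel, and choose $s$ near $1/2$ with $h(s)\ne0$. For small $t\neq0$, the scenarios $2(\theta-s)$ and $2(\theta-s)+th(\theta)$ have the same image but different roots. Thus one nonlinear measurement suffices, whereas $d+1$ linear measurements are needed. □

## C Counterexamples without convexity or concavity

In each example the objective is zero and the data are continuous and semialgebraic.

**Example 2 ("Convex uncertainty set")** Let $\zeta_1$ range over the unit sphere in $\mathbb R^n$, let $\mathcal Y$ be the unit ball, and impose $1-\zeta_1^Ty\le0$. Only one row is uncertain, so the Pareto dimension is $0$. The only feasible rule is $y=\zeta_1$, and its range has dimension $n-1$. □

**Example 3 ("Concavity in $\zeta$")** Let $\zeta_1$ and $y$ range over the unit ball in $\mathbb R^n$, and impose $\|\zeta_1-y\|^2\le0$. Again $\rho=0$, but the range of the only feasible rule has dimension $n$. □

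**Example 4 ("Convex adjustable set")** Let $d\ge2$, and put $q_j(u)=\|u\|^2-du_j^2$ for $j=1,\dots,d$. Then $\sum_jq_j=0$. The uncertain parameter is a pair $(u,t)\in[-1,1]^d\times[-d,d]^d$ with $\sum_jt_j=0$. For each $j$ and $v\in[-1,1]^d$, consider the two inequalities

$$t_j\le q_j(v)+\nabla q_j(v)^T(u-v)\pm2d(u_j-v_j),\tag{9}$$

which are affine in $(u,t)$. Let the decision $y$ be their list of coefficients, and let $\mathcal Y$ be the compact set of all such lists. The two constraints are affine in $y$ and in $(u,t)$ separately, and $\rho\le1$. Only the convexity of $\mathcal Y$ is missing from (i)–(v).

Every scenario has an index $j$ with $t_j\le q_j(u)$, and then $v=u$ satisfies (9). So the problem is feasible. On the other hand, the smaller right-hand side in (9) equals

$$q_j(u)-\|u-v\|^2+d(u_j-v_j)^2-2d|u_j-v_j|,$$

which is at most $q_j(u)-\|u-v\|^2$. In a scenario with $t_j=q_j(u)$ for all $j$, feasibility therefore forces $v=u$. Every feasible rule is injective on this $d$-dimensional set of scenarios. Hence the range of every feasible semialgebraic rule has dimension at least $d$, although there are only two uncertain constraints. □
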